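# ON THE EXACT GROWTH OF MOMENTS OF MAXIMUM LIKELIHOOD AND MAXIMUM PROBABILITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Jeganathan (1982) proved that all moments of the maximum likelihood estimator of a $k$-dimensional parameter converge, assuming among other things that the local Lipschitz constant of the log-likelihood is bounded in mean. We determine what happens when this bound grows like $\ell_n\uparrow\infty$, with $\log \ell_n=o(n)$. The parameter set and the information per observation are assumed bounded. For regular i.i.d. observations the standardised squared error is, in every moment, asymptotically at most $O(1)$, $2\log\log\ell_n$ or $2(k-2)\log\ell_n$ according as $k=1$, $k=2$ or $k\ge3$. For dependent observations admitting tests with the Gaussian error exponent, the bound is $O(1)$ for $k=1$ and $2k\log\ell_n$ for $k\ge2$. For $k\ge2$, examples attain each constant along a subsequence (in the i.i.d. case when $\ell_n/\sqrt n$ is nonincreasing). The same laws hold, with no Lipschitz assumption, for maximum probability estimators whose window has local radius $1/\ell_n$.

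## 1. Introduction

Jeganathan (1982), referred to below as J., extended the moment convergence theorems of Ibragimov and Khasminskii (1972–73) to several parameters and to dependent observations. He remarked that such results should not be expected to depend on the dimension. In place of the one-dimensional continuity argument he introduced a condition, his (A.9), which bounds the expected Lipschitz constant of the local log-likelihood uniformly in $n$. For a real parameter, Fisher information already controls the oscillation of the likelihood (see also LeCam, 1970). It is therefore natural to ask how much of (A.9) is needed.

We replace the constant in (A.9) by a sequence $\ell_n\uparrow\infty$ with $\log\ell_n=o(n)$, and find the largest possible growth of $\{E|\sqrt n(\hat\theta_n-\theta_0)|^m\}^{2/m}$, where $\hat\theta_n$ is the maximum likelihood estimator (MLE). Under the assumptions and normalisation of Section 2 the answer is the same for all $m>0$:

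| Observations | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| regular i.i.d. | $O(1)$ | $2\log\log\ell_n$ | $2(k-2)\log\ell_n$ |
| dependent, with bounded information and Gaussian testing exponent | $O(1)$ | $4\log\ell_n$ | $2k\log\ell_n$ |

The first column is essentially classical. The other entries are upper bounds up to a factor $1+o(1)$, and each is attained, in the first row provided that $\ell_n/\sqrt n$ is nonincreasing. Thus for $k\ge2$ the constant in (A.9) cannot be allowed to grow at all, and the cost of letting it grow depends on both the dimension and the dependence. For dependent observations it is governed by the volume of a ball of radius $1/\ell_n$, as in the covering argument of J. For i.i.d. observations it is governed by the capacity of that ball.

The first row has a version involving one observation only. Let $L$ be the supremum over the parameter of the length of the score in a regular i.i.d. model. If $EL^2<\infty$, all moments of the MLE converge, in every dimension. If we assume only $EL^q<\infty$ for some $0<q<2$, the worst growth is exactly $2\log\log n$ for $k=2$ and $(k-2)(2/q-1)\log n$ for $k\ge3$.

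Other work in this direction has mainly sought sufficient conditions for the rate $n^{-1/2}$. Ibragimov and Has'minskii (1981) use a Kolmogorov type condition with exponent exceeding $k$. For i.i.d. observations this is supplied by a moment of the score of order greater than $k$, an assumption also made by Ermakov (2026). Yoshida (2011) obtains polynomial tail bounds from moment conditions on the log-likelihood and its derivatives. Van der Vaart (1998, Theorem 5.39) proves asymptotic normality of a consistent MLE when $EL^2<\infty$. Nishiyama (2010) and Kato (2011) obtain higher moments of M-estimators from maximal inequalities of correspondingly high order. Barnes and Dytso (2026) obtain Gaussian tails and all moments for $k=1$ from a sub-Gaussian envelope and conditions on higher derivatives. Entropy methods (Birgé and Massart, 1993; Wong and Shen, 1995) give rates in great generality, but not sharp constants. We know of no earlier statement of the iterated logarithm, of the constants above, or of the gap between the two rows.

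Several of our tools are borrowed. Integrating the likelihood over the acceptance region of a test goes back to Schwartz (1965) and LeCam (1973). Narrow peaks of the likelihood are a familiar source of counterexamples; see LeCam (1990). Lemma 1 and the logarithmic cut-off in Lemma 4 are classical facts about capacity; see Maz'ya (2011).

The results have the following limits. The parameter set is bounded and the normalisation is $n^{-1/2}$; mixed normal limits are not treated. The lower bounds hold along subsequences of sample sizes. The dependent example attains its constant at every interior parameter point. The i.i.d. example attains its constant at one point, and the same order at every interior point.

Section 2 lists the assumptions and Section 3 contains three lemmas on the likelihood function. The upper bounds are proved in Section 4 and the examples are constructed in Section 5.

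## 2. Assumptions

The law $P_\theta$ of the observations $X_1,X_2,\dots$ depends on a parameter in a bounded open convex set $\Theta\subset R^k$. Estimators take values in a compact set $K\subset\Theta$, and the true value $\theta_0$ is an interior point of $K$. Let $f_j(\theta)$ be the conditional density of $X_j$ given its predecessors, with respect to a $\sigma$-finite measure $\mu_j$. Put

$$\eta_j(\theta)=\nabla\log f_j(\theta),\qquad Z_n(h)=\prod_{j=1}^n \frac{f_j(\theta_0+h/\sqrt n)}{f_j(\theta_0)} .$$

The symbols $P,E$ refer to $\theta_0$, and $P^h,E^h$ to $\theta_0+h/\sqrt n$. Unless otherwise stated, $h$ is restricted so that this point lies in $\Theta$. The letters $c,C$ denote positive constants, not depending on $n$, whose values may change.

Throughout, $\ell_n\ge1$ is a nondecreasing sequence with $\log\ell_n=o(n)$.

**(B.1) :** Each $f_j(\theta)$ is positive, jointly measurable, and continuously differentiable in $\theta$.

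**(B.2) :** $\sup_{\theta\in\Theta}E_\theta|\sum_{j\le n}\eta_j(\theta)|^2\le Cn$ for all $n$.

**(B.3) :** For each $\varepsilon>0$ there are $c,C,\delta>0$ such that, whenever $1\le R\le\delta\sqrt n$, some event $A\in\sigma(X_1,\dots,X_n)$ satisfies

$$P(A^c)\le Ce^{-cR^2},\qquad P^h(A)\le Ce^{-(1/2-\varepsilon)R^2}\quad\text{for all }|h|\ge R .$$

**(B.4) :** For some $C,p>0$, all $a\ge1$ and all large $n$,

$$E\sup_{|h|\le a}\Big|n^{-1/2}\sum_{j=1}^n[\eta_j(\theta_0+h/\sqrt n)-\eta_j(\theta_0)]\Big|\le C\ell_na^p .$$

*Remark :* With $\ell_n=1$, (B.4) is (A.9) of J., written for balls instead of shells. Condition (B.3) is a quantitative form of his (A.10), which requires $P[Z_n(h)\ge|h|^{-N}]\le C_N|h|^{-N}$ for every $N$. Its exponent $1/2$ is that of the standard normal location model and fixes the scale of the parameter.

The last two assumptions concern i.i.d. observations. We then write $f=f_1$, $\|\cdot\|$ for the norm of $L^2(\mu_1)$, and $I(\theta)=E_\theta[\eta_1(\theta)\eta_1(\theta)']$.

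**(B.5) :** The observations are i.i.d., and $\theta\mapsto f^{1/2}(\theta)$ is continuously differentiable into $L^2(\mu_1)$. The matrix $I(\theta)$ is bounded on $\Theta$, and $I(\theta_0)$ is the unit matrix $I_k$. For each $u>0$,

$$\inf_{|\theta-\theta_0|\ge u}\|f^{1/2}(\theta)-f^{1/2}(\theta_0)\|>0 .$$

**(B.6) :** For some $0<q\le2$ the envelope $L=\sup_\Theta|\eta_1(\theta)|$ satisfies $EL^q<\infty$, and $\ell_n=n^{1/q-1/2}$.

A model satisfying (B.1) and (B.5) is called *regular*. Any nonsingular $I(\theta_0)$ can be reduced to $I_k$ by a linear change of parameter.

The MLE is any measurable maximiser of the likelihood over $K$. The maximum probability estimator (MPE) of Weiss and Wolfowitz (1967) is here any measurable maximiser, over centres in $K$, of the integral of the likelihood over a ball of radius $1/(\ell_n\sqrt n)$. It is defined for large $n$; J. treats the case of constant $\ell_n$. For either estimator $\tilde\theta_n$ we put

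$$h_n=\sqrt n(\tilde\theta_n-\theta_0),\qquad \mathcal M_{n,m}(\theta)=\{E_\theta|\sqrt n(\tilde\theta_n-\theta)|^m\}^{2/m}.$$

## 3. Study of the likelihood function

For $t\ge1$ define

$$G_1(t)=1,\qquad G_2(t)=1+\log t,\qquad G_d(t)=t^{d-2}\quad(d\ge3).$$

For $s,t\ge1$ and $\varepsilon>0$ these functions satisfy

$$G_d(st)\le s^{d-1}G_d(t),\qquad G_d(t^{1+\varepsilon})\le G_d(t)^{1+\varepsilon}. \tag{1}$$

We write $B(x,r)$ for a closed ball and $\operatorname{av}_B$ for the average over $B$.

Two standard inequalities will be used. If $s>k$ and $u$ is continuously differentiable on a ball $B$ of radius $r$, Morrey's inequality (see Maz'ya, 2011) gives

$$\operatorname{osc}_Bu\le Cr^{1-k/s}\|\nabla u\|_{L^s(B)},\qquad \sup_B|u|\le Cr^{-k/s}\big(\|u\|_{L^s(B)}+r\|\nabla u\|_{L^s(B)}\big). \tag{2}$$

If $s\ge2$ and $\xi_j$ are independent random vectors with $|\xi_j|\le M$, the inequality of Rosenthal (1970) gives

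$$\Big\{E\Big|\sum(\xi_j-E\xi_j)\Big|^s\Big\}^{1/s}\le C\Big\{M+\Big(\sum E|\xi_j|^2\Big)^{1/2}\Big\}. \tag{3}$$

In both, $C$ depends only on $s$ and the dimensions.

**Lemma 1 :** *If $u$ is continuously differentiable on $B(x,1)\subset R^k$ and $0<r\le1$, then*

$$\operatorname{av}_{B(x,r)}u^2\le CG_k(1/r)\int_{B(x,1)}(u^2+|\nabla u|^2),$$

*where $C$ depends only on $k$.*

*Proof :* Take $x=0$. For a unit vector $\omega$, $0<s\le r$ and $1/2\le t\le1$, the Cauchy–Schwarz inequality gives

$$u(s\omega)^2\le2u(t\omega)^2+2\int_{s/2}^1y^{1-k}dy\int_0^1|\nabla u(y\omega)|^2y^{k-1}dy .$$

The first integral is at most $CG_k(1/s)\le C(r/s)^{k-1}G_k(1/r)$. Integrating over $\omega$ and $t$, we obtain

$$\int u(s\omega)^2d\omega\le C(r/s)^{k-1}G_k(1/r)\int_{B(0,1)}(u^2+|\nabla u|^2).$$

Multiply by $s^{k-1}r^{-k}$ and integrate over $0<s\le r$. ∎

The next lemma is the source of the gain for i.i.d. observations. It shows that an event which is rare under the alternatives can be chosen to carry an equally small share of their Fisher information.

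**Lemma 2 :** *A regular model satisfies* (B.2) *and* (B.3). *Moreover the events in* (B.3) *can be chosen so that*

$$E^h\big[1_A\,(1+|\nabla\log Z_n(h)|^2)\big]\le Ce^{-(1/2-\varepsilon)R^2},\qquad|h|\ge R. \tag{4}$$

*Proof :* The $L^2$ derivative of $f^{1/2}$ is $\frac12\eta_1f^{1/2}$. Hence, for bounded $\psi$, the function $E_\theta\psi(X_1)$ has gradient $E_\theta[\psi\eta_1(\theta)]$. Taking $\psi=1$ gives $E_\theta\eta_1(\theta)=0$, and (B.2) follows.

Let $0<\varepsilon<1/12$. Choose a finite family of bounded functions $\psi$ with $E\psi=0$, such that every $v'\eta_1(\theta_0)$ with $|v|=1$ is within $\varepsilon$ of one of them in $L^2(P)$. That function has $E[\psi v'\eta_1(\theta_0)]\ge1-\varepsilon$ and $E\psi^2\le(1+\varepsilon)^2$. So for every $\theta$ in some neighbourhood of $\theta_0$, a member of the family satisfies

$$E_\theta\psi\ge(1-2\varepsilon)|\theta-\theta_0|,\qquad E_\theta\psi^2\le1+3\varepsilon .$$

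For $\theta$ outside this neighbourhood, the laws of $X_1$ are bounded away from its true law in total variation. They form a totally bounded set, because $f^{1/2}$ is Lipschitz into $L^2$. We can therefore add finitely many functions $1_F-P(X_1\in F)$ to the family and find $\beta>0$ such that each of these $\theta$ has a member with $E_\theta\psi\ge\beta$ and $E_\theta\psi^2\le1$.

Let $M$ bound all the $|\psi|$, and choose $\delta\le\beta$ with $e^{\delta M}(1+3\varepsilon)\le1+4\varepsilon$. Put $u=R/\sqrt n\le\delta$ and

$$A=\Big\{\sum_{j\le n}\psi(X_j)\le\varepsilon nu\ \text{ for every }\psi\text{ in the family}\Big\}.$$

Hoeffding's inequality gives $P(A^c)\le Ce^{-cR^2}$.

Let $\theta=\theta_0+h/\sqrt n$ with $|h|\ge R$. Some $\psi$ has $E_\theta\psi\ge(1-2\varepsilon)u$ and $E_\theta\psi^2\le1+3\varepsilon$. Put $e_j=e^{-u\psi(X_j)}$. From $e^{-x}\le1-x+\frac12x^2e^{|x|}$ we get

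$$e^{-\delta M}\le\alpha:=E_\theta e_1\le1-(\tfrac12-4\varepsilon)u^2 .$$

Since the observations are independent, $E_\theta\eta_1(\theta)=0$ and $|e_1-1|\le Cu$,

$$\begin{aligned}E_\theta\Big[\Big|n^{-1/2}\sum_j\eta_j(\theta)\Big|^2\prod_je_j\Big]&=\alpha^{n-1}E_\theta[e_1|\eta_1(\theta)|^2]+(n-1)\alpha^{n-2}\big|E_\theta[(e_1-1)\eta_1(\theta)]\big|^2\\&\le C(1+R^2)\alpha^n .\end{aligned}$$

Now $1_A\le e^{\varepsilon R^2}\prod_j e_j$, so the left side of (4) is at most $C(1+R^2)e^{-(1/2-5\varepsilon)R^2}$. Since $\varepsilon$ is arbitrary, this proves (4), and with it (B.3). ∎

We next show that the likelihood is not small, on average, near the estimator.

**Lemma 3 :** *Suppose* (B.1) *and* (B.2) *hold, together with one of the following:*

(i) *$\tilde\theta_n$ is the MPE;*

(ii) *$\tilde\theta_n$ is the MLE and* (B.4) *holds;*

(iii) *$\tilde\theta_n$ is the MLE and* (B.5), (B.6) *hold.*

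*Then for each $\varepsilon>0$ there are $C,p,\gamma>0$ such that, for all large $n$ and all $a,t\ge1$, some nonrandom $r\in[\ell_n^{-1-\varepsilon}t^{-1},1]$ satisfies*

$$P\big[|h_n|\le a,\ \operatorname{av}_{B(h_n,r)}Z_n<1/t\big]\le Ca^pt^{-\gamma}.$$

*Proof :* We may assume $t\ge4$. For large $n$ the ball $B(h_n,1)$ always lies in the domain of $Z_n$, since $K$ is compact.

(i) Take $r=1/\ell_n$. By (B.2),

$$E|\nabla Z_n^{1/2}(h)|^2=\tfrac14E^h|\nabla\log Z_n(h)|^2\le C,$$

so $E|Z_n^{1/2}(h)-1|^2\le C|h|^2$. Put $\tau=(4/t)^{1/k}$. Except with probability $C\tau^2$, the average of $Z_n^{1/2}$ over $B(0,\tau r)$ is at least $1/2$. In that case

$$\operatorname{av}_{B(h_n,r)}Z_n\ge\operatorname{av}_{B(0,r)}Z_n\ge\tau^k/4=1/t .$$

(ii) Take $r=1/(\ell_nt)$. By (B.2), (B.4) and Markov's inequality, $|\nabla\log Z_n|\le\ell_nt$ on $|h|\le a+1$, except with probability $Ca^p/t$. Since $Z_n(h_n)\ge1$, this bound and $|h_n|\le a$ imply $Z_n\ge1/e$ on $B(h_n,r)$.

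(iii) Put $M=t^{1/4}n^{1/q}\ge\sqrt n$, $\chi_j=1[L(X_j)\le M]$, and $\xi_j(h)=\chi_j\eta_j(\theta)$ with $\theta=\theta_0+h/\sqrt n$. Then

$$P(\chi_1=0)\le Ct^{-q/4}/n,\qquad E|\xi_1|^2\le M^{2-q}EL^q\le CM^2/n .$$

Let $|h|\le a+1$ and $\Delta=\|f^{1/2}(\theta)-f^{1/2}(\theta_0)\|\le Ca/\sqrt n$. Because $E_\theta\eta_1(\theta)=0$,

$$E\xi_1=\int\xi_1[f(\theta_0)-f(\theta)]\,d\mu_1-E_\theta[(1-\chi_1)\eta_1(\theta)].$$

Factor the difference of densities as a difference of squares, and apply the Cauchy–Schwarz inequality to both terms. This gives

$$|E\xi_1|\le\Delta\{(E|\xi_1|^2)^{1/2}+C\}+C\{P(\chi_1=0)^{1/2}+\Delta\}\le CaM/n .$$

Fix $s\ge2k$ with $(1+\varepsilon)(1-k/s)\ge1$. Let $V$ be the $L^s$ norm of $n^{-1/2}\sum_j\xi_j(h)$ over $|h|\le a+1$. By (3) and Fubini's theorem,

$$EV\le Ca^2M/\sqrt n=Ca^2\ell_nt^{1/4}.$$

Let $C_0$ be the constant in (2). Except with probability $Ct^{-q/4}+Ca^2t^{-1/4}$, we have $\chi_1=\dots=\chi_n=1$ and $C_0V\le\ell_nt^{1/2}$. Take $r=\ell_n^{-1-\varepsilon}t^{-1}$, so that $r^{1-k/s}\le\ell_n^{-1}t^{-1/2}$. If also $|h_n|\le a$, then by (2) the oscillation of $\log Z_n$ on $B(h_n,r)$ is at most 1. Hence $Z_n\ge1/e$ on that ball. ∎

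## 4. Growth of moments

(a) *Dependent observations.*

**Theorem 1 :** *Suppose* (B.1)–(B.3) *hold. Let $\tilde\theta_n$ be the MPE, or let it be the MLE and suppose also* (B.4). *Put $d=1$ if $k=1$ and $d=k+2$ if $k\ge2$. Then for each $\kappa>0$ there are $c,C>0$ such that, for all large $n$,*

$$P[|h_n|\ge x]\le Ce^{-cx^2}\qquad\text{whenever }x\ge(1+\kappa)\{2\log G_d(\ell_n)\}^{1/2}. \tag{5}$$

*Consequently, for every $m>0$,*

$$\mathcal M_{n,m}(\theta_0)\le(2+o(1))\log G_d(\ell_n)+O(1). \tag{6}$$

(b) *Independent identically distributed observations.*

**Theorem 2 :** *Suppose the model is regular. Let $\tilde\theta_n$ be the MPE, or let it be the MLE and suppose also* (B.4) *or* (B.6). *Then* (5) *and* (6) *hold with $d=k$.*

*Proof of Theorems 1 and 2 :* Choose $\varepsilon>0$ so small that

$$(d+1)\varepsilon<\frac14,\qquad\frac{1+\varepsilon}{2(1+\kappa)}<\frac12-(d+1)\varepsilon. \tag{7}$$

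Let $\delta$ be given by (B.3) in Theorem 1 and by Lemma 2 in Theorem 2. It suffices to prove (5) for $x_0\le x\le\sqrt n\operatorname{diam}\Theta$, where $x_0\ge2$ is any fixed number. Put $R=\min(x-1,\delta\sqrt n)$. For large $n$ we have $R\ge1$ and $R\ge cx$. Let $A$ be the event corresponding to $R$, and let $r$ be given by Lemma 3 with $a=x+1$ and $t=e^{\varepsilon R^2}$.

If $x\le|h_n|<x+1$, then $B(h_n,1)$ lies in $S=\{x-1\le|h|\le x+2\}$, and

$$\operatorname{av}_{B(h_n,r)}Z_n\le CG_d(1/r)\int_S\Phi_n(h)\,dh. \tag{8}$$

Here $\Phi_n$ is defined in three cases.

1. In Theorem 1 with $k\ge2$, take $\Phi_n=Z_n$. Then (8) is immediate, since $G_d(1/r)=r^{-k}$.
2. In Theorem 2, take $\Phi_n=Z_n+|\nabla Z_n^{1/2}|^2$. Then (8) follows from Lemma 1.
3. In Theorem 1 with $k=1$, take $\Phi_n=Z_n+|Z_n'|$. Its integral over $B(h_n,1)$ bounds the maximum of $Z_n$ there.

For $h\in S$, a change of measure gives $E[1_A\Phi_n(h)]\le Ce^{-(\beta-\varepsilon)R^2}$. In the first two cases $\beta=1/2$, by (B.3) and (4) respectively. In the third case $\beta=1/4$, by (B.2), (B.3) and the Cauchy–Schwarz inequality.

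By (1), $tG_d(1/r)\le t^dG_d(\ell_n)^{1+\varepsilon}$. Hence Lemma 3, (8) and Markov's inequality yield

$$P[x\le|h_n|<x+1]\le Ce^{-cR^2}+Cx^pe^{-\gamma\varepsilon R^2}+Cx^kG_d(\ell_n)^{1+\varepsilon}e^{-(\beta-(d+1)\varepsilon)R^2}. \tag{9}$$

Take $x_0$ so that $(x-1)^2\ge x^2/(1+\kappa)$ for $x\ge x_0$. Since $\log G_d(\ell_n)=o(n)$, for large $n$ and $x$ as in (5) we have

$$R^2\ge2(1+\kappa)\log G_d(\ell_n).$$

Recall also that $G_d=1$ in the third case. By (7), the right side of (9) is therefore at most $Ce^{-cx^2}$ in every case. Summing over $x,x+1,\dots$ proves (5).

Integration of (5) gives

$$\mathcal M_{n,m}(\theta_0)^{1/2}\le(1+\kappa)\{2\log G_d(\ell_n)\}^{1/2}+C_{\kappa,m}$$

for $m\ge1$, and hence for all $m>0$. As $\kappa$ is arbitrary and $\ell_n$ is monotone, (6) follows. ∎

**Corollary :** *Suppose the model is regular and $EL^q<\infty$. Let $\tilde\theta_n$ be the MLE and let $m>0$.*

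(i) *If $q=2$, then $E|h_n|^m\to E|Z|^m$, where $Z$ is standard normal in $R^k$.*

(ii) *If $0<q<2$, then $\mathcal M_{n,m}(\theta_0)$ is bounded for $k=1$, at most $(2+o(1))\log\log n$ for $k=2$, and at most $\{(k-2)(2/q-1)+o(1)\}\log n$ for $k\ge3$.*

*Proof :* Part (ii) is (6) with $\ell_n=n^{1/q-1/2}$. If $q=2$, then $\ell_n=1$ and (5) holds for all $x\ge0$. So the MLE is consistent and $|h_n|^m$ is uniformly integrable. By van der Vaart (1998, Theorem 5.39), a consistent MLE is asymptotically normal with covariance $I(\theta_0)^{-1}$ if the model is differentiable in quadratic mean at the interior point $\theta_0$, the information is nonsingular, and the log-density has a square integrable local Lipschitz constant. These conditions hold here, and (i) follows. ∎

## 5. Examples and discussion of the assumption (A.9)

In this section $k\ge2$, $\ell_n\to\infty$, $\Theta=\{|\theta|<2\}$ and $K=\{|\theta|\le1\}$. The densities constructed are positive and infinitely differentiable in $\theta$ on all of $R^k$. Each theorem applies to both the MLE and the MPE.

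**Theorem 3 :** *There are a model, satisfying* (B.1)–(B.4) *at every interior point of $K$, and a sequence $n_i\to\infty$ such that, for every $|\theta|<1$ and $m>0$,*

$$\frac{n_i|\tilde\theta_{n_i}-\theta|^2}{\log\ell_{n_i}}\to2k\quad\text{in }P_\theta\text{-probability},\qquad\frac{\mathcal M_{n_i,m}(\theta)}{\log\ell_{n_i}}\to2k .$$

**Theorem 4 :** *There is an i.i.d. model, regular with $\theta_0=0$ and with $I_k\le I(\theta)\le2I_k$ for all $\theta$, which has the following properties.*

(i) *For every $m>0$, $\ \limsup_n\mathcal M_{n,m}(0)/\log G_k(\ell_n)\ge2$.*

(ii) *For every $|\theta|<1$ and $m>0$, $\ \limsup_n\mathcal M_{n,m}(\theta)/\log G_k(\ell_n)>0$, and $\sqrt n(\tilde\theta_n-\theta)$ is not tight under $P_\theta$.*

(iii) *If $\ell_n/\sqrt n$ is nonincreasing,* (B.4) *holds at every interior point of $K$. If $\ell_n=n^{1/q-1/2}$ with $0<q<2$, then $\sup_\Theta E_\theta L^q<\infty$.*

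Under either condition in (iii), Theorem 2 turns (i) into an equality. For the MPE neither condition is needed. In particular, the constants in part (ii) of the Corollary are best possible, and for $k\ge2$ so is the exponent 2 in part (i).

Both examples are built from a high peak which carries little information.

**Lemma 4 :** *Let $\lambda\ge6$ be an integer, $\varepsilon=1/\lambda$, $\ell\ge e^\lambda$, $1\le Q\le\ell^k$ and $\rho=\ell^{-1+3\varepsilon}$. There is an infinitely differentiable $w:R^k\to[1,Q]$, equal to $Q$ for $|x|\le1/\ell$ and to $1$ for $|x|\ge\rho$, such that*

$$|\nabla\log w|\le C\ell^{1-\varepsilon},\qquad|\nabla^2\log w|\le C\ell^{2-2\varepsilon},\qquad\int\frac{|\nabla w|^2}{w}\le CQ\,G_k(\ell)^{-1+3\varepsilon}.$$

*Here $C$ depends only on $k$ and $\lambda$.*

*Proof :* Let $\chi:R\to[0,1]$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put $r=\ell^{-1+2\varepsilon}$ and

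$$v(x)=\chi\Big(\frac{\log(|x|/r)}{\varepsilon\log\ell}\Big).$$

Then $v=1$ for $|x|\le r$ and $v=0$ for $|x|\ge\rho$. Between these radii, $|\nabla v|\le C/(|x|\log\ell)$ and $|\nabla^2v|\le C/r^2$. Therefore

$$\int|\nabla v|^2\le C\rho^{k-2}/\log\ell\le CG_k(\ell)^{-1+3\varepsilon}.$$

Set $w=\{1+(\sqrt Q-1)v^{k\lambda}\}^2$. Then $|\nabla w|^2/w\le CQ|\nabla v|^2$, which gives the integral bound. Also $\log w=2F(Tv)$, where $F(y)=\log(1+y^{k\lambda})$ and $T=(\sqrt Q-1)^{1/(k\lambda)}\le\ell^\varepsilon$. The other two bounds follow because $F'$ and $F''$ are bounded on $[0,\infty)$. ∎

Note that $1/\ell\le\rho<1/2$. We record two further elementary facts.

First, let $\nu$ be a probability measure and let $W(\theta,u)\ge1$ be bounded and smooth in $\theta$, with $|\nabla\log W|\le D$ and $|\nabla^2\log W|\le D^2$. Put $\Gamma(\theta)=\int W\,d\nu$ and $g=W/\Gamma$. Then $\nabla\log g$ is $\nabla\log W$ minus its mean under $g$, and $\Gamma\ge1$. Hence

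$$|\nabla\log g|\le2D,\qquad|\nabla^2\log g|\le3D^2,\qquad\int|\nabla\log g|^2g\,d\nu\le\int\frac{|\nabla W|^2}{W}\,d\nu. \tag{10}$$

The second fact is immediate from the definitions of the estimators.

($*$) *Suppose that, throughout some ball of radius $1/(\ell_n\sqrt n)$ with centre in $K$, the likelihood exceeds its supremum over $\Theta\setminus F$. Then the MLE and the MPE lie within $1/(\ell_n\sqrt n)$ of $F$.*

The constructions proceed in stages. At stage $i$ we fix $\lambda=\lambda_i$, and then take $N=n_i$ large enough to meet finitely many requirements. We write $\ell=\ell_N$ and usually omit the index $i$. Constants may now depend on $\lambda$, but not on $N$.

*Proof of Theorem 3 :* Take $\lambda_i=i+5$ and $Q=\ell^{k(1-4\varepsilon)}$, and define $R>0$ by $Q=\exp(R^2/2+5)$. Let $w$ be given by Lemma 4. Let $\nu$ be the uniform distribution on the shell $R\le|u|\le R+1/R$, whose volume is at least 1 when $R\ge1$.

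The observations are $X_j=(Y_j,U_j)$. The vector $Y_j$ is $N(\theta,I_k)$ and independent of the past, and $U_j=0$ unless $j$ is one of the $n_i$. For $j=N=n_i$, put $x=\sqrt N(\theta-\bar Y_N)$, where $\bar Y_N$ is the mean of $Y_1,\dots,Y_N$. Given the past and $Y_N$, let $U_N$ have $\nu$-density

$$g_i(\theta,u)=\begin{cases}1&\text{if }R/2\le\sqrt N|\bar Y_N|\le2R,\\ w(x-u)/\Gamma(x)&\text{otherwise,}\end{cases} \tag{11}$$

where $\Gamma(x)=\int w(x-u)\,d\nu(u)$. Write $\zeta_i(\theta)=\nabla\log g_i(\theta,U_N)$.

We have $1\le\Gamma\le1+CQ\rho^k=1+C\ell^{-k\varepsilon}$, and by (10), $|\zeta_i|\le C\sqrt N\ell^{1-\varepsilon}$. As $N\to\infty$ we have $R\to\infty$, $R\rho\to0$ and $R^2=o(N)$.

Under $P_\theta$ the vector $x$ is standard normal. When $R\rho\le1$, its density is at most $e^{1-R^2/2}$ within distance $\rho$ of the shell. So by (10) and Lemma 4,

$$E_\theta|\zeta_i(\theta)|^2\le CNe^{-R^2/2}Q\,G_k(\ell)^{-1+3\varepsilon}=o(N),$$

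uniformly in $\theta$. We can therefore choose $n_i\ge2n_{i-1}$ so that $i+8\le R\le\sqrt N/i$, $R\rho\le1$, $\Gamma\le2$, and

$$|\zeta_i|\le2^{-i}\ell\sqrt N,\qquad E_\theta|\zeta_i(\theta)|^2\le N,\qquad\sum_{j<i}\sup|\zeta_j|\le\frac{\sqrt N}{2R}. \tag{12}$$

The score of the first $n$ observations is $n(\bar Y_n-\theta)+\sum_{n_i\le n}\zeta_i(\theta)$. Since $\sum_{n_i\le n}\sqrt{n_i}\le4\sqrt n$, Minkowski's inequality gives (B.2). The quantity under the supremum in (B.4) is at most $|h|+2\ell_n$. Condition (B.3) holds with $A=\{\sqrt n|\bar Y_n-\theta_0|\le\varepsilon R\}$, where $\varepsilon<1$ and $R$ have the meanings they have in that condition.

Now let $n=N=n_i$, and let the true value be any interior point of $K$. Since $R\to\infty$ and $R/\sqrt N\to0$, with probability tending to one the second line of (11) applies and $\bar Y_N+U_N/\sqrt N\in K$. As a function of $x$, the log-likelihood is then, up to a constant,

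$$-\tfrac12|x|^2+\log w(x-U_N)-\log\Gamma(x)+\Delta(x),$$

where $|\Delta(x)|\le|x|/(2R)$ by (12). If $|x-U_N|\ge\rho$, this is at most $1/(8R^2)<1$. If $|x-U_N|\le1/\ell$, then $|x|\le R+2/R$, and it is at least

$$-\tfrac12(R+2/R)^2+\tfrac12R^2+5-\log2-1>1 .$$

By ($*$), $\sqrt N(\tilde\theta_N-\bar Y_N)$ is within distance 1 of $U_N$. Hence $\sqrt N|\tilde\theta_N-\theta|=R+O_P(1)$ under $P_\theta$. As

$$R^2=2k(1-4/\lambda_i)\log\ell_{n_i}-10,$$

the convergence in probability follows. The statement on moments follows from Fatou's lemma and Theorem 1. ∎

*Proof of Theorem 4 :* We divide the proof into four steps.

*Step 1: the model.* Let $(\lambda_i)$ be a sequence of integers, all at least 6, in which each such integer occurs infinitely often. At stage $i$ put

$$Q=G_k(\ell)^{1-4\varepsilon},\qquad R=(2\log Q)^{1/2},\qquad\sigma=\varepsilon R/\sqrt k,\qquad p_i=\lambda/N,$$

and let $w$ be given by Lemma 4. Let $\nu$ be Lebesgue measure on $[0,1]^k$. Define

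$$\Lambda=\{z\in\sigma\mathbb Z^k:|z|\ge(1-4\varepsilon)R\},\qquad W_i(\theta,u)=\prod_{z\in\Lambda}w(\sqrt N\theta-z-\sigma u).$$

We take $N$ so large that $\sigma>2$; then at most one factor differs from 1. Let $g_i=W_i/\Gamma_i$ be the corresponding $\nu$-density, and let $g_0=1$.

One observation is $X=(Y,J,U)$, where $Y$ is $N(\theta,I_k)$ and independent of $(J,U)$. The *type* $J$ equals $i\ge1$ with probability $p_i$, and equals 0 otherwise. Given $J=i$, the vector $U$ has density $g_i(\theta,\cdot)$. We call the points $z+\sigma U$, $z\in\Lambda$, the *centres* of the observation. Put $\zeta_i(\theta)=1[J=i]\nabla\log g_i(\theta,U)$ and $D=\ell^{1-\varepsilon}$.

The cubes $z+\sigma[0,1]^k$ do not overlap, and $Q\le\ell^{k(1-4\varepsilon)}$. So Lemma 4 and (10) give, uniformly in $\theta\in R^k$,

$$\Gamma_i-1\le\sigma^{-k}\int(w-1)\le C\ell^{-k\varepsilon},\qquad E_\theta|\zeta_i(\theta)|^2\le p_iN\sigma^{-k}\int\frac{|\nabla w|^2}{w}\le CG_k(\ell)^{-\varepsilon},$$

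$$|\zeta_i|\le C\sqrt N\,D,\qquad|\nabla\zeta_i|\le CND^2. \tag{13}$$

With $n_0=2$, we require $n_i$ to be so large that

$$p_i\le2^{-i}/n_{i-1},\qquad\Gamma_i\le1+2^{-i},\qquad\sup_\theta E_\theta|\zeta_i(\theta)|^2\le2^{-i}. \tag{14}$$

Each $1[J=i](p_ig_i)^{1/2}$ is continuously differentiable into $L^2$, and by (14) the series of derivatives converges uniformly. So the root density of $(J,U)$ is continuously differentiable into $L^2$, and hence so is that of $X$. The information is

$$I(\theta)=I_k+\sum_iE_\theta[\zeta_i(\theta)\zeta_i(\theta)'],$$

which lies between $I_k$ and $2I_k$. Every centre has length at least $(1-5\varepsilon)R>2$, so $\zeta_i(0)=0$ and $I(0)=I_k$. The component $Y$ supplies the separation required in (B.5). Thus the model is regular.

*Step 2: proof of* (iii). On $\{J=i\}$ we have $L\le|Y|+2+C\sqrt ND$. If $\ell_n=n^{1/q-1/2}$, then $p_i(C\sqrt ND)^q=C^q\lambda\ell^{-q\varepsilon}$. We require this to be at most $2^{-i}$, which proves the assertion about $L$.

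Suppose now that $\ell_n/\sqrt n$ is nonincreasing. Fix any $\theta_0$ and $n$. For $h\in R^k$ let $F(h)$ be $n^{-1/2}$ times the sum of $\zeta_i(\theta_0+h/\sqrt n)$ over the $n$ observations. We claim that, for $a\ge1$,

$$E\sup_{|h|\le a}|F(h)|\le Ca\,\ell^{-\varepsilon^2}\ell_n, \tag{15}$$

with $C$ depending only on $k$ and $\lambda$.

If $n\le N$, then by (13) the left side is at most

$$C\sqrt n\,p_i\sqrt N D\le C\sqrt{n/N}\,\ell^{1-\varepsilon}\le C\ell^{-\varepsilon}\ell_n .$$

Let $n>N$ and $\theta=\theta_0+h/\sqrt n$. By (14),

$$\sqrt{p_i}\,\|g_i^{1/2}(\theta)-g_i^{1/2}(\theta_0)\|_{L^2(\nu)}\le|h|/\sqrt n .$$

Since $E_\theta\zeta_i(\theta)=0$, it follows that

$$|EF(h)|\le C\sqrt n\,p_i\sqrt ND\int|g_i(\theta)-g_i(\theta_0)|\,d\nu\le CD|h|.$$

Put $F_0=F-EF$ and $s=k\lambda$. The summands vanish unless $J=i$, so (3) and (13) give, for every $h$,

$$\{E|F_0(h)|^s\}^{1/s}\le CD,\qquad\{E|\nabla F_0(h)|^s\}^{1/s}\le CD^2 .$$

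Apply the second inequality in (2) on balls of radius $1/D$, and bound the norms by those over $B(0,a+1)$. Since $k/s=\varepsilon$, we obtain

$$E\sup_{|h|\le a}|F_0(h)|\le Ca^\varepsilon D^{1+\varepsilon}\le Ca\,\ell^{1-\varepsilon^2}.$$

As $\ell\le\ell_n$, this proves (15).

We require $C\ell^{-\varepsilon^2}\le2^{-i}$ in (15). Summing over $i$, and adding the contribution $|h|$ of the $Y$'s, gives (B.4) with $p=1$.

*Step 3: the earlier stages.* Fix a true value $|\theta|<1$ and take $n=N=n_i$. By (14), the probability of observing a type greater than $i$ is at most $2^{-i}$. Outside this event the log-likelihood at $\theta+h/\sqrt N$ is, up to a constant,

$$H(h)+\sum_{j\le N:\,J_j=i}\log g_i(\theta+h/\sqrt N,U_j). \tag{16}$$

Here $H(h)$ is the part of the log-likelihood ratio contributed by all the $Y$'s and by the $U$'s of types less than $i$.

The functions $\log g_j$, $j<i$, have bounded derivatives of every order. Let $V$ be the supremum of $|\nabla(H-E_\theta H)(h)|$ over $\theta+h/\sqrt N\in\Theta$. There is a constant $C_i\ge1$, depending only on the earlier stages, such that

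$$E_\theta V\le C_i,\qquad-\tfrac12h'I(\theta)h-C_i|h|^3/\sqrt N\le E_\theta H(h)\le-\tfrac12|h|^2 .$$

The bound on $V$ follows from (3) and from (2) applied on the ball $\Theta$ in the original parameter; the $Y$'s contribute only $\sqrt N(\bar Y_N-\theta)$ to the gradient. The lower bound on $E_\theta H$ is Taylor's formula. The upper bound holds because Kullback–Leibler divergences are nonnegative.

Our last requirements on $n_i$ are $C_i/R\le2^{-i}$ and $C_iR/\sqrt N\le2^{-i}$. They can be met since $R\to\infty$ and $R^2=o(N)$. We have $|H(h)-E_\theta H(h)|\le V|h|$, and therefore, as $i\to\infty$,

$$\sup_hH(h)\le\tfrac12V^2=o_P(R^2),\qquad\inf_{|h|\le R}\{H(h)+\tfrac12h'I(\theta)h\}\ge-o_P(R^2). \tag{17}$$

*Step 4: proof of* (i) *and* (ii). Fix $\lambda$ and let $i\to\infty$ through the indices with $\lambda_i=\lambda$. The number of observations of type $i$ converges in law to a Poisson variable with mean $\lambda$. Suppose there is at least one. We select a centre $\sqrt N\theta+h^*$ of that observation as follows.

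If $\theta=0$, take the point of $\Lambda$ on the positive first axis which is nearest the origin. Its length is at most $(1-3\varepsilon)R$, so $|h^*|\le(1-2\varepsilon)R$. If $\theta\ne0$, then $\sqrt N|\theta|\ge2R$ for large $i$, and there is a centre with $|h^*|\le\varepsilon R$.

Since $I(0)=I_k$ and $I(\theta)\le2I_k$, in both cases we have, for large $i$ and all $h\in B(h^*,1/\ell)$,

$$|h|\le R,\qquad\tfrac12h'I(\theta)h\le(\tfrac12-\varepsilon)R^2,\qquad\theta+h/\sqrt N\in K .$$

On this ball the selected term of the sum in (16) is at least $R^2/2-\log2$, and every other term is at least $-\log2$. By (17), the expression (16) is at least $\varepsilon R^2-o_P(R^2)$ throughout the ball.

On the other hand, suppose $\sqrt N\theta+h$ is farther than $\rho$ from all centres of the observations of type $i$. Then the sum in (16) is nonpositive, and (16) is at most $o_P(R^2)$, uniformly in such $h$. By ($*$), with probability at least $1-e^{-\lambda}-o(1)$,

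$$\sqrt N\,\tilde\theta_N\ \text{ is within distance 1 of a centre of an observation of type }i. \tag{18}$$

If $\theta=0$, (18) implies $|\sqrt N\tilde\theta_N|\ge(1-5\varepsilon)R-1$. Hence

$$\limsup_n\frac{\mathcal M_{n,m}(0)}{\log G_k(\ell_n)}\ge2(1-4\varepsilon)(1-5\varepsilon)^2(1-e^{-\lambda})^{2/m}.$$

Letting $\lambda\to\infty$ proves (i).

For general $\theta$, consider the set of $u$ for which some $z+\sigma u$, $z\in\Lambda$, is within $\varepsilon^2R$ of $\sqrt N\theta$. Its $\nu$-measure is at most $\sigma^{-k}\operatorname{vol}B(0,\varepsilon^2R)=a_k\varepsilon^k$, where $a_k$ depends only on $k$. Since $g_i\le W_i$ and $\int(W_i-1)\,d\nu\le2^{-i}$, its probability under $g_i$ is at most $a_k\varepsilon^k+2^{-i}$. The expected number of observations of type $i$ is $\lambda=1/\varepsilon$. So (18) gives

$$\liminf_iP_\theta\big[\sqrt N|\tilde\theta_N-\theta|\ge\varepsilon^2R-1\big]\ge1-e^{-\lambda}-a_k\lambda^{1-k}.$$

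For a large fixed $\lambda$ the right side exceeds $1/2$. As $R^2=2(1-4\varepsilon)\log G_k(\ell_N)$, this proves (ii). ∎

We close by relating the examples to the assumptions of J., taking $\theta_0=0$ and the normalisation $n^{-1/2}I_k$.

*Remark 1 :* Both models satisfy his smoothness conditions (A.1) and (A.2). Both satisfy (A.10), because the $Y$'s alone give $EZ_n^{1/2}(h)\le e^{-|h|^2/8}$. In the i.i.d. model, his local conditions (A.3)–(A.8) follow from (B.5).

In the dependent model, (11) shows that $g_i=1$ whenever $|\theta|\le R/(4\sqrt N)$. Hence, for each $a$ and all large $n$, the first $n$ conditional densities coincide on $|\theta|\le a/\sqrt n$ with those of the normal location model. So (A.3)–(A.8), (A.11) and (A.12) hold there as well.

Every sequence tending to infinity eventually dominates some $\ell_n\uparrow\infty$ with $\ell_n/\sqrt n$ nonincreasing. Thus, for $k\ge2$, Theorem 4 of J. becomes false if the constant in (A.9) is replaced by any sequence tending to infinity, even for i.i.d. observations.

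*Remark 2 :* The failure can be confined to the moments. In the proof of Theorem 3, require also $R\ge2^{i^2}$. Observe at time $n_i$ an independent coin with probability $2^{-i}$ of heads, and set $g_i=1$ unless it shows heads. The assumptions verified above remain true.

Almost surely only finitely many heads occur. The log-likelihood then differs from the normal one by a function whose Lipschitz constant in $\theta$ is bounded in $n$. So $\sqrt n(\hat\theta_n-\bar Y_n)\to0$ almost surely, and the MLE is asymptotically efficient at every $|\theta|<1$. Nevertheless, for every $m>0$,

$$E_\theta|\sqrt{n_i}(\hat\theta_{n_i}-\theta)|^m\ge(1-o(1))\,2^{-i}(R/2)^m\to\infty .$$
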